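\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\lmain}{L_{\mathrm{main}}}
\newcommand{\laux}{L_{\mathrm{aux}}}
\newcommand{\E}{\mathbb{E}}

\title{A Single Stitch: A One-Step Convergence Proof\\ for Gradient Surgery with an EMA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bloop method of Hsieh et al.\ adds an auxiliary gradient to the stochastic gradient of a training loss, after removing its component along an exponential moving average (EMA) of past training gradients.
Its convergence theorem gives an $O(T^{-1/4})$ rate for the squared gradient norm and, under the Polyak--{\L}ojasiewicz (PL) condition, linear convergence up to an error $O(\eta^{1/3})$.
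The known proof first shows that the EMA tracks the true gradient along the whole trajectory.
We show that this stage can be skipped.
The training loss plus a small multiple of a smoothed norm of the EMA error satisfies the usual descent inequality of SGD, and checking this takes three displayed lines about a single iteration.
Both rates follow, with explicit constants and for any initial EMA.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A neural network is often trained on a main loss $\lmain$ with a second loss $\laux$ of lower priority.
Gradient surgery methods edit the two gradients to limit their interference \citep{yu2020}.
Bloop \citep{hsieh2024} keeps only the part of the auxiliary gradient that is orthogonal to an EMA of the main gradients.
The main theorem of that paper says that this extra motion does not prevent convergence on $\lmain$, even with mini-batches of fixed size.

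\textbf{The tracking approach.}
The auxiliary term can hurt the main loss because the EMA is not exactly the gradient.
\citet{hsieh2024} therefore run two convergence analyses in turn.
The first derives and solves a recursion for the mean squared error of the EMA.
The second inserts the square root of the resulting bound into a recursion for the loss.

\textbf{A one-step approach.}
An EMA error does harm in proportion to its norm, and it also shrinks in proportion to its norm.
If we add a suitable multiple of that norm to the loss, the second effect pays for the first within the same iteration, and we never need to know how large the error is.
Gradient noise spoils this argument near zero, where the norm has a corner. Rounding off the corner repairs it.

\textbf{Contributions.}
In Section~\ref{sec:algo}, we recall the algorithm and define the resulting potential.
In Section~\ref{sec:theory}, we state its descent inequality and the convergence theorem of \citet{hsieh2024}, which we recover with the same hypotheses, rates and contraction factor.
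We also note that the argument extends to unbounded update directions.
In Section~\ref{sec:related}, we compare it with the original proof and with the standard analyses of momentum, and identify what we borrow from them.

\section{The Bloop Algorithm and its Potential}
\label{sec:algo}

\subsection{Stochastic setting}

For $a,m\in\mathbb{R}^p$, let $\pi(a;m)=a-\langle a,m\rangle m/\|m\|^2$, with $\pi(a;0)=a$.
Thus $\pi(\cdot\,;m)$ is the orthogonal projection onto $m^\perp$.
Write $g_t=\nabla\lmain(\theta_t)$.
At iteration $t$, the algorithm samples a gradient $g_t+\xi_t$ of the main loss and a gradient $a_t$ of the auxiliary loss.
Both are unbiased: $\E_t[\xi_t]=0$ and $\E_t[a_t]=\nabla\laux(\theta_t)$, where $\E_t$ conditions on everything drawn before iteration $t$.
Given a trade-off $\lambda\ge0$, a step size $\eta>0$ and an EMA parameter $\rho\in(0,1]$, Bloop with the SGD optimizer is
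\begin{equation}
\label{eq:bloop}
\begin{aligned}
d_t&=g_t+\xi_t+\lambda\,\pi(a_t;m_t),\\
\theta_{t+1}&=\theta_t-\eta\,d_t,\\
m_{t+1}&=(1-\rho)\,m_t+\rho\,(g_t+\xi_t).
\end{aligned}
\end{equation}
We call $e_t=m_t-g_t$ the EMA error.
The starting point $\theta_0$ is fixed.
The initial EMA $m_0$ is arbitrary, and may be random provided $R=\E\|e_0\|$ is finite.

The main loss is bounded below, and we write $f_t=\lmain(\theta_t)-\inf\lmain\ge0$.
The bounds of \citet{hsieh2024} use the normalization $\inf\lmain=0$, under which $f_0=\lmain(\theta_0)$.
The following hypotheses are theirs.

\begin{assumption}
\label{ass:main}
(i) $\nabla\lmain$ is $L$-Lipschitz;
(ii) $\|d_t\|\le D$ for all $t$;
(iii) $\E_t\|\xi_t\|^2\le C^2$ for all $t$;
(iv) $\|\nabla\laux(\theta)\|\le B$ for all $\theta$.
\end{assumption}

\subsection{The potential and main intuition}

Let $\sigma=C\sqrt\rho$ and $h(x)=\sqrt{\|x\|^2+\sigma^2}$. Our potential is
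\begin{equation}
\label{eq:potential}
\boxed{\;V_t=f_t+\kappa\,h(e_t),\qquad\text{where }\ \kappa=\frac{2\eta\lambda B}{\rho}.\;}
\end{equation}
Here is the intuition for the two constants; the proofs do not rely on it.

\textbf{The weight $\kappa$.}
An error $e$ can raise the loss by $\eta\lambda B\|e\|$ per step, and the EMA takes about $1/\rho$ steps to forget it.
Its total cost is thus about $\eta\lambda B\|e\|/\rho$.
We set aside twice this amount, and the surplus gives contraction in the PL case.

\textbf{The floor $\sigma$.}
At $e=0$, one noisy sample can raise the plain norm by $\rho C$, which is too much.
The function $h$ is smooth, with curvature at most $1/\sigma$, so centered noise raises its mean by only about $\rho^2C^2/\sigma=\rho^{3/2}C$.

\section{Theoretical Analysis}
\label{sec:theory}

This section states the results. Appendix~\ref{apx:proofs} proves them in full.

\subsection{One-step descent of the potential}

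\begin{proposition}[Descent]
\label{prop:descent}
Under Assumption~\ref{ass:main}, for all $\eta>0$, $\rho\in(0,1]$ and $t\ge0$,
\begin{equation}
\label{eq:descent}
\E_t[V_{t+1}]\le V_t-\eta\|g_t\|^2-\frac\rho2\,\kappa\,h(e_t)+\eta\,\varepsilon,
\qquad\text{where }\ \varepsilon=4\lambda B\sigma+\kappa LD+\frac{\eta LD^2}{2}.
\end{equation}
\end{proposition}

The three terms of $\varepsilon$ come from the noise in the EMA, its lag behind the gradient, and the curvature of the loss.
For $\lambda=0$ we have $V_t=f_t$, and \eqref{eq:descent} is the usual descent inequality of SGD.

\subsection{Convergence of stochastic Bloop}

We say that $\lmain$ is $\mu$-PL, with $\mu>0$, if $\|\nabla\lmain\|^2\ge2\mu(\lmain-\inf\lmain)$ everywhere.
We write $x\simeq y$ when $x/y$ lies between two positive constants.
The constants in $O(\cdot)$ do not depend on $T$ or $\eta$.

\begin{theorem}[Convergence of Bloop; \citealp{hsieh2024}]
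\label{thm:main}
Under Assumption~\ref{ass:main}, for all $\eta>0$, $\rho\in(0,1]$ and $T\ge1$,
\begin{equation}
\label{eq:nonconvex}
\frac1T\sum_{t=0}^{T-1}\E\|g_t\|^2\le\frac{f_0+\kappa(R+\sigma)}{\eta T}+\varepsilon.
\end{equation}
If moreover $\lmain$ is $\mu$-PL and $4\eta\mu\le\rho$, then
\begin{equation}
\label{eq:pl}
\E[f_T]\le(1-2\eta\mu)^Tf_0+\kappa(R+\sigma)+\frac{\varepsilon}{2\mu}.
\end{equation}
In particular, let $\rho\simeq\eta^{2/3}$. The choice $\eta\simeq T^{-3/4}$ yields
\begin{equation}
\label{eq:rate1}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\lmain(\theta_t)\|^2=O(T^{-1/4}),
\end{equation}
and in the $\mu$-PL case, for $2\eta\mu\le1$,
\begin{equation}
\label{eq:rate2}
\E[\lmain(\theta_T)-\inf\lmain]\le(1-2\eta\mu)^Tf_0+O(\eta^{1/3}).
\end{equation}
\end{theorem}

The bounds \eqref{eq:rate1} and \eqref{eq:rate2} are the two claims of the original theorem.
The scaling $\rho\simeq\eta^{2/3}$ is the one that gives $\kappa$ and $\sigma$ the same order in $\eta$.

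\subsection{Extension to unbounded directions}

Hypothesis (ii) constrains the trajectory, and can fail when the gradient noise is unbounded.
Since \eqref{eq:descent} concerns a single iteration, $D$ may be allowed to depend on the current point.
This gives the following variant, which is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Unbounded directions]
\label{prop:unbounded}
In Assumption~\ref{ass:main}, replace (ii) and (iv) by the condition $\E_t\|a_t\|^2\le B^2$ for all $t$.
Then \eqref{eq:rate1} and, in the PL case, \eqref{eq:rate2} hold with the same parameter choices, once $\eta$ is small enough.
\end{proposition}

\section{Related Works}
\label{sec:related}

The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet[Appendix A.2]{hsieh2024}.
Two standard techniques for momentum methods could also be adapted to Bloop, so we include them in Table~\ref{tab:compare}.

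\begin{table}[t]
\centering\small
\caption{What each argument needs besides a one-step bound on the loss and the final summation.
The two middle techniques were developed for other algorithms.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.29\textwidth}p{0.67\textwidth}@{}}
\toprule
Argument & Treatment of the EMA error\\
\midrule
Smoothed norm (this note) & The one-step inequality \eqref{eq:ema}.\\[3pt]
Tracking bound\newline\citep{hsieh2024} & A second-moment recursion from Young's inequality with a tuned parameter; balancing of $\rho$; induction over time; passage to the first moment and realignment of time indices.\\[3pt]
Unrolling\newline\citep{cutkosky2020} & Expansion over the whole history into noise, lag and initial error; decorrelation of the noise across iterations; a geometric sum for each of the three parts.\\[3pt]
Squared-norm potential\newline\citep{gao2024} & A second-moment recursion; Young's inequality on the cross terms; a separate argument for the initial error in the PL case.\\
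\bottomrule
\end{tabular}
\end{table}

From \citet{hsieh2024} we keep the observation that orthogonality bounds the interference by $\lambda B\|e_t\|$, which gives \eqref{eq:loss} below.
We dispense with their uniform bound $4\rho C^2$ on the mean squared error.
The induction behind that bound needs an initial error of order $\sqrt\rho$, a condition that does not appear in their statement.
In our proof the initial error is simply part of $V_0$.

\citet{cutkosky2020} analyze normalized SGD with momentum starting from the same identity for $e_{t+1}$ that we use; see also \citet{ghadimi2020}.
They unroll it and estimate the resulting terms separately.
We apply it only once, and the function $h$ accounts for the noise, the lag and the initial error together.

Adding an estimation error to the loss is a standard device.
\citet{ghadimi2020} and \citet{gao2024} add a squared error.
For Bloop, absorbing $\eta\lambda B\|e_t\|$ into $\gamma\|e_t\|^2$ by Young's inequality costs a term of order $\eta^2/(\gamma\rho)$ per step.
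This is $O(\eta^{4/3})$ only if $\gamma$ stays bounded away from zero, and then $\gamma\|e_0\|^2$ remains next to $f_0$ in the PL bound.
The closest potential to ours is that of \citet[Theorem 1]{khirirat2025}, for normalized error feedback with exact gradients.
It uses an unsquared error norm, weighted as here by twice the step size over the contraction rate.
The function $h$ is the classical Charbonnier, or pseudo-Huber, smoothing of the norm \citep{charbonnier1997}.
Our contribution is to observe that smoothing at the scale $C\sqrt\rho$ lets an unsquared potential absorb mini-batch noise in one step, and that this suffices for Bloop.
The final summations are the usual ones for SGD \citep{ghadimi2013,karimi2016}.

A separate line of work studies the dynamic barrier method of \citet{gong2021}.
\citet{cao2025} give nonconvex guarantees with exact gradients, and \citet{ahmadi2026} and \citet{cortild2026} treat stochastic variants.
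These results cover both levels of the bilevel problem, but they concern algorithms other than Bloop.

\section*{Discussion}

Measured by the potential $V_t$, Bloop descends like SGD with an error $O(\eta^{4/3})$ per step, and its convergence theorem follows from this fact alone.
Like the original theorem, our result concerns the main loss only.
It makes no claim about the value reached by the auxiliary loss.

\appendix

\section{Convergence analysis}
\label{apx:proofs}

We use the standard consequence of (i) that
$\lmain(y)\le\lmain(x)+\langle\nabla\lmain(x),y-x\rangle+\frac L2\|y-x\|^2$.
Since $h(x)$ is the Euclidean norm of $(x,\sigma)\in\mathbb{R}^{p+1}$, the function $h$ is $1$-Lipschitz and $\max(\|x\|,\sigma)\le h(x)\le\|x\|+\sigma$.

\subsection{Proof of Proposition~\ref{prop:descent}}
\label{apx:descent}

Fix $t$ and write $s=h(e_t)$.

\textbf{One step of the loss.}
By linearity of the projection, $\E_t[d_t]=g_t+u$ with $u=\lambda\pi(\E_t[a_t];m_t)$.
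As $u\perp m_t$ and $\|u\|\le\lambda B$, we have $-\langle g_t,u\rangle=\langle e_t,u\rangle\le\lambda Bs$.
Smoothness therefore gives
\begin{equation}
\label{eq:loss}
\E_t[f_{t+1}]\le f_t-\eta\|g_t\|^2+\eta\lambda Bs+\tfrac12\eta^2LD^2.
\end{equation}

\textbf{One step of the EMA.}
By \eqref{eq:bloop}, $e_{t+1}=w+(g_t-g_{t+1})$ with $w=(1-\rho)e_t+\rho\xi_t$.
Since $\xi_t$ is centered, $\|e_t\|^2=s^2-\sigma^2$ and $\rho^2C^2=\rho\sigma^2$,
\[
\E_t[h(w)^2]\le(1-\rho)^2(s^2-\sigma^2)+\rho\sigma^2+\sigma^2
\le(1-\rho)^2s^2+4\rho\sigma^2
\le\big((1-\rho)s+2\rho\sigma\big)^2.
\]
The two sides of the last inequality differ by $4\rho(1-\rho)\sigma(s-\sigma)\ge0$.
Now $h$ is $1$-Lipschitz and $\|g_t-g_{t+1}\|\le\eta L\|d_t\|$, so by Jensen's inequality
\begin{equation}
\label{eq:ema}
\E_t[h(e_{t+1})]\le\E_t[h(w)]+\eta LD\le(1-\rho)s+2\rho\sigma+\eta LD.
\end{equation}

\textbf{Conclusion.}
Add $\kappa$ times \eqref{eq:ema} to \eqref{eq:loss}. Since $\eta\lambda B=\rho\kappa/2$, the result is \eqref{eq:descent}. \qed

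\subsection{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

We have $0\le f_t\le V_t$ and $\E[V_0]\le f_0+\kappa(R+\sigma)$. By \eqref{eq:descent}, every $\E[V_t]$ is finite.

\textbf{Non-convex case.}
Take expectations in \eqref{eq:descent}, drop the nonpositive term in $h(e_t)$, and sum over $t<T$.
This gives $\eta\sum_{t<T}\E\|g_t\|^2\le\E[V_0]+T\eta\varepsilon$, and hence \eqref{eq:nonconvex}.

\textbf{PL case.}
Since $\|g_t\|^2\ge2\mu f_t$ and $\rho/2\ge2\eta\mu$, inequality \eqref{eq:descent} gives $\E_t[V_{t+1}]\le(1-2\eta\mu)V_t+\eta\varepsilon$.
Thus $\E[V_T]\le(1-2\eta\mu)^T\E[V_0]+\varepsilon/(2\mu)$, and \eqref{eq:pl} follows.

\textbf{Rates.}
If $\rho\simeq\eta^{2/3}$, then $\kappa$, $\sigma$ and $\varepsilon$ are all $O(\eta^{1/3})$.
For $\eta\simeq T^{-3/4}$, both $\eta^{1/3}$ and $1/(\eta T)$ are $O(T^{-1/4})$, so \eqref{eq:nonconvex} gives \eqref{eq:rate1}.
The condition $4\eta\mu\le\rho$ holds for all $\eta$ below a constant $\eta_0>0$, so \eqref{eq:pl} gives \eqref{eq:rate2}.%
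\footnote{For $\eta_0\le\eta\le1/(2\mu)$, the claim \eqref{eq:rate2} only requires $\E[f_T]=O(1)$.
This follows from \eqref{eq:pl} applied with the PL constant $\min(\mu,\rho/(4\eta))$, which is bounded away from zero on that range.}
\qed

\subsection{Proof of Proposition~\ref{prop:unbounded}}

Appendix~\ref{apx:descent} uses (ii) and (iv) only through $\E_t\|d_t\|^2\le D^2$ and $\|\E_t[a_t]\|\le B$, and $D$ may depend on the past.
The second bound holds by Jensen's inequality.
By Minkowski's inequality, the first holds with $D=\|g_t\|+N$, where $N=C+\lambda B$.
For this choice, $D\le(1+N)(1+\|g_t\|^2)$ and $D^2\le(1+N^2)(1+\|g_t\|^2)$. Hence $\varepsilon\le\delta(1+\|g_t\|^2)$, where
\[
\delta=4\lambda B\sigma+\kappa L(1+N)+\tfrac12\eta L(1+N^2)=O(\eta^{1/3}),
\]
and \eqref{eq:descent} becomes
\[
\E_t[V_{t+1}]\le V_t-\eta(1-\delta)\|g_t\|^2-\frac\rho2\,\kappa\,h(e_t)+\eta\delta.
\]
Take $\eta$ small enough that $\delta\le1/2$.
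Summing as in Appendix~\ref{apx:main} gives $\frac1T\sum_{t<T}\E\|g_t\|^2\le2\E[V_0]/(\eta T)+2\delta$, and hence \eqref{eq:rate1}.

In the PL case, take also $4\eta\mu\le\rho$, and let $q=1-2\eta\mu$ and $r=1-2\eta\mu(1-\delta)$.
Iterating as before gives $\E[V_T]\le r^T\E[V_0]+\delta/\mu$.
Since $0\le q\le r<1$,
\[
r^T-q^T=(r-q)\sum_{k=0}^{T-1}r^kq^{T-1-k}\le\frac{r-q}{1-r}=\frac{\delta}{1-\delta}\le2\delta.
\]
Therefore $\E[f_T]\le q^Tf_0+2\delta f_0+\kappa(R+\sigma)+\delta/\mu$, which is \eqref{eq:rate2}. \qed

\end{document}
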